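# Roster Equilibrium: Approximating Large-Scale Dynamic Games without a Light-Tail Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weintraub, Benkard and Van Roy showed that oblivious equilibria become approximate Markov equilibria of large dynamic games if the equilibrium distribution of states has a light tail. We remove the tail condition by letting agents follow a periodically revised roster of the $k$ largest of the $n$ agents. We assume that states move independently in bounded steps, that a rival's relative effect on profit is at most proportional to its share of total size, and that profits grow more slowly than they are discounted. The time-averaged relative gain from a fully informed deviation is then $O(k^{-1/2}+n^{-1/(2+\theta)})$ if size grows as the power $\theta$ of the state, and $O(1/\log k)$ if it grows at most geometrically. For large $k\le\sqrt n$, both rates are optimal in the worst case when states may carry an additional finite label. The first bound applies to logit price competition, even with increasing returns to quality.

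## 1 Introduction

We study stochastic dynamic games in which many agents invest to improve their competitive position. A leading example is an industry whose firms invest in product quality and then compete in prices. In a Markov perfect equilibrium (MPE), each firm responds to the state of every rival. In the oblivious equilibrium of Weintraub, Benkard and Van Roy [1], each firm responds only to its own state. The main theorem of [1] says that the gain from abandoning an oblivious equilibrium for a fully informed strategy vanishes as the number of agents grows, provided the equilibrium satisfies a light-tail condition.

That condition excludes dominant firms, and it has remained central to the theory [2, 3]. Adlakha, Johari and Weintraub [4] derive it from decreasing returns to higher states, which make the industry fragment. The conclusion of [1] asks for approximations that use the states of dominant agents, and leaves their justification open. Such approximations have since been proposed [5, 6], with numerical evidence and error bounds that are evaluated instance by instance. Recent experiments find that their error can persist as the industry grows, and note how little guidance there is on how many firms to follow [7]. Mean field games with a major player have approximation theorems [8, 9], but there the major player is named in advance and all others are assumed negligible.

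We prove an approximation theorem that assumes nothing about the distribution of states. Agents observe a roster of the $k$ largest agents, revised every $\tau$ periods. Any agent may become dominant or cease to be so. Under assumptions on transitions and profits alone (Section 2), we show that roster equilibria exist. If size grows at most geometrically with the state, then in every such equilibrium, for suitable $\tau$, the time-averaged gain from an informed deviation vanishes as $k\to\infty$, uniformly in $n$. We determine the worst-case rate for power-law and geometric size functions. Our lower bound also shows that no bounded roster suffices, so a theorem of this generality must go beyond oblivious strategies. We know of no earlier uniform guarantee without a tail condition.

## 2 A Stochastic Dynamic Game

There are $n\ge3$ agents and dates $t\in\mathbb N=\{0,1,\dots\}$. Agent $i$ has a state $x_{it}\in\mathbb N\times\Theta$, where $\Theta$ is a finite set of labels. The first coordinate is its *level*. The states of [1] correspond to a single label. Initial states are independent, with arbitrary distributions.

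At each date the agents simultaneously choose actions from a compact metric space. Action $a$ costs $d(a)\ge0$, where $d$ is continuous and vanishes at some action. States then move independently according to a kernel $P(x'|x,a)$ that is continuous in $a$. Each state has at most $D$ possible successors, over all actions, and their levels differ from its own by at most an integer $w\ge1$. A path is *feasible* if each of its states is a successor of the previous one. Bounded investment and bounded steps are also assumed in the journal version [2] of [1].

The vector $s_{-i,t}$ counts the rivals of agent $i$ in each state. Agent $i$ earns $\pi_{it}=\pi(x_{it},s_{-i,t})>0$ and discounts by $\beta\in(0,1)$. The function $\pi$ may depend on $n$ and on the market size.

An agent at level $z$ has *size* $h(z)$, where $h$ is nondecreasing and $h(0)=1$. We also write $h(x)$ for the size at state $x$. Let $H(s)$ be the total size of the rivals in $s$ after one largest rival is dropped. The *share* of a rival at state $x'$ is $h(x')/H(s)$. Dropping the largest rival only weakens the first assumption below.

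**Assumption 2.1.** *There are a constant $L$ and a state $o$ of level zero such that, for all $(x,s)$, moving a rival with share $\sigma\le1/2$ to $o$ changes $\pi(x,s)$ by at most $L\sigma\,\pi(x,s)$.*

**Assumption 2.2.** *There are $\Lambda,\lambda\ge1$ with $\beta\lambda<1$ such that $\pi(x',s')\le\Lambda\lambda^u\pi(x,s)$ whenever feasible paths of $u$ steps lead from $(x,s)$ to $(x',s')$.*

Neither assumption limits concentration, and the states need not have an invariant distribution. Section 6 verifies both for logit competition.

## 3 Roster Equilibrium

Fix integers $1\le k\le n$ and $\tau\ge1$. Rank agents by level, breaking ties by index. At each *revision date* $0,\tau,2\tau,\dots$, the roster $R_t$ becomes the set of the $k$ highest ranked agents. It stays fixed for a *block* of $\tau$ dates. The *record* $Y_t$ lists, for each date up to $t$, the roster and the states of its members.

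A *roster strategy* draws the action of agent $i$ from a distribution $\mu_i(\cdot|x_{it},Y_t)$. At record $y$ it induces the kernel
$$Q_i^y(x,x')=\int P(x'|x,a)\,\mu_i(da|x,y).$$

Agents are correlated because they respond to the same record. Conditioning on the record removes this correlation. Factorizations of this kind are familiar from games with common information [10, 11].

**Lemma 3.1.** *Under any profile of roster strategies, the agents' state histories up to $t$ are independent given $Y_t=y$. Let $\nu_j^y$ be the conditional law of $x_{jt}$. If $y'$ extends $y$ by one date in the same block and $j$ is off the roster, then*
$$\nu_j^{y'}=\nu_j^yQ_j^y.\tag{3.1}$$

*Proof.* A collection of histories produces $y$ exactly when each history meets two requirements. At dates when $y$ lists the agent, its state must be the recorded one. At revision dates when $y$ does not list it, it must rank below the last listed agent. Given $y$, these requirements involve one history at a time.

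The probability of such a collection is the product over $j$ of the initial probability of $j$ and its transition probabilities $Q_j^{y_u}$, where $y_u$ is the part of $y$ up to date $u$. The conditional law therefore factorizes. An agent off the roster faces no requirement after the last revision, which gives (3.1). ∎

Fix a block. Call $(x,y)$ *admissible* for agent $i$ if it can be reached within the block, along feasible paths of $i$ and the roster members, from a pair that has positive probability at the revision date. Recursion (3.1) defines $\nu_j^y$ at all such records, including those reached only by a deviation. Define the forecast
$$\hat\pi_i(x,y)=E\,\pi(x,s),$$
where rivals on the roster are at their recorded states and the others are drawn independently from the laws $\nu_j^y$. Define the *block value* by
$$\tilde V_i(x,y)=\hat\pi_i(x,y)+\max_a\big\{-d(a)+\beta E\,\tilde V_i(x',y')\big\}.\tag{3.2}$$
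Here $x'\sim P(\cdot|x,a)$, each rival $j$ on the roster moves independently by $Q_j^y$, and $y'$ is the resulting record. At the last date of the block, the continuation term is zero. Since some action is free, $\tilde V_i\ge0$.

**Definition 3.1.** *A roster equilibrium is a profile of roster strategies in which $\mu_i(\cdot|x,y)$ is supported on the maximizers in (3.2), for every agent and every admissible pair.*

**Proposition 3.1.** *A roster equilibrium exists.*

*Proof.* Suppose strategies have been chosen before a revision date $T$, and fix a record at $T$ of positive probability. The recorded levels bound all other levels, so finitely many admissible pairs descend from this record. The strategies at these pairs form a convex set that is compact in the weak topology.

Each $Q_j^y$ is continuous on this set. Hence so are the forecasts and, by backward induction, the maximands in (3.2), jointly with $a$. The correspondence that assigns to each pair the distributions on its maximizers thus has a closed graph and nonempty convex values. It has a fixed point by the Kakutani–Fan–Glicksberg theorem [12]. Repeat for each record at $T$, and then for each later block. ∎

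With an empty roster, an infinite block and stationary laws, (3.2) would be the oblivious problem of [1], with $E\pi(x,s)$ in place of $\pi(x,Es)$. In general, earlier blocks matter only through the roster, its members' states and the laws $\nu_j^y$ at the last revision.

## 4 Asymptotic Results

Let $\mathcal F_t$ contain all states up to date $t$ and all earlier actions. Write
$$V_{it}=E\Big[\sum_{u\ge0}\beta^u\big(\pi_{i,t+u}-d(a_{i,t+u})\big)\,\Big|\,\mathcal F_t\Big]$$
for the true infinite-horizon value under a given profile. Let $V_{it}^*$ be its supremum when agent $i$ switches at date $t$ to an *informed* strategy, which may use the entire history of all agents. Informed strategies include the Markov strategies of [1].

**Definition 4.1.** *Let $\Delta_t$ be the least number such that, for every $i$, almost surely,*
$$E[V^*_{it}-V_{it}\mid x_{it},Y_t]\le\Delta_t\,E[\pi_{it}\mid x_{it},Y_t].$$
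*The deviation gain of the profile is $\Delta=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\Delta_t$.*

The requirement $\Delta\to0$ is our counterpart of the asymptotic Markov equilibrium property of [1]. An average over time replaces the average over an invariant distribution, which may not exist. The gain is measured relative to one period's profit and uniformly over the agent's state, so dominant agents are covered too.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold and let $3\le k\le n$. For all initial distributions, every roster equilibrium satisfies the following.*

*(i) If $h(z+1)\le\gamma h(z)$ for all $z$, with $\gamma>1$, and $\tau=\lceil\ln k/(4w\ln\gamma)\rceil$, then*
$$\Delta\le C/\ln k.$$

*(ii) If $h(z)=(1+z/\psi)^\theta$ with $\psi,\theta>0$, then $\Delta\le C\big(k^{-1/2}+\tau^{-1}+(\tau^\theta/n)^{1/2}\big)$. For $\tau=\lceil n^{1/(2+\theta)}\rceil$ this gives*
$$\Delta\le C\big(k^{-1/2}+n^{-1/(2+\theta)}\big).$$

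*The constants depend only on $\beta,L,\Lambda,\lambda,D,w$ and on $\gamma$ or $(\psi,\theta)$.*

Thus the roster may grow arbitrarily slowly with $n$, and a given accuracy needs a roster whose size does not depend on $n$.

One might hope for better rates from more frequent revisions or from other strategies. Call a *$k$-monitoring rule* any rule that selects $R_t$, with $|R_t|\le k$, as a function of $Y_{t-1}$ and all agents' levels up to $t$. The record and $\Delta$ are defined as before.

**Theorem 4.2.** *Fix $\beta\in(0,1)$, and let $h(z)=\gamma^z$ with $\gamma>1$, or $h(z)=(1+z/\psi)^\theta$ with $\psi,\theta>0$. There are $c,k_0>0$ such that, whenever $k_0\le k\le\sqrt n$, some game of Section 2 with $w=1$, $D=8$, $L=12$, $\Lambda=7$ and $\lambda=1$ has the following property. Under every $k$-monitoring rule, every profile in which agents use only their own state histories and the record satisfies*
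$$\Delta\ge c/\ln k\qquad\text{or}\qquad\Delta\ge c\big(k^{-1/2}+n^{-1/(2+\theta)}\big),$$
*respectively.*

A rule may select fewer than $k$ agents, or none. So for any bounded roster the worst-case gain stays away from zero as $n\to\infty$.

## 5 Error Bounds

Theorem 4.1 follows from a bound that can be read off the record at any date. Put
$$\eta(z)=\frac{h(z+w\tau)}{\max\{(k-2)\,h((z-w\tau)^+),\ n-2\}}.$$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and consider a roster equilibrium and a value $(x,y)$ of $(x_{it},Y_t)$ with positive probability. Let $z$ be the lowest level on the roster at the last revision. Let $r$ be the number of dates left in the block, counting $t$. Then*
$$E[V^*_{it}-V_{it}\mid x,y]\le C\big(\sqrt{\eta(z)}+(\beta\lambda)^r\big)\,\hat\pi_i(x,y),\tag{5.1}$$
*where $C$ depends only on $\beta,L,\Lambda,\lambda,D$.*

This bound also shows the role of a light tail. Suppose $h$ grows at most geometrically and sizes are uniformly integrable over agents, dates and $n$. Then the largest size is $o(n)$ in probability, so for each fixed $\tau$ we have $\eta(z)\to0$ in probability already with $k=1$. Without a tail condition, the roster itself supplies the large denominator.

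We first bound the fluctuation of profit. The lemma is a moment inequality of Efron–Stein type; see [13] for related inequalities. That squared shares govern aggregate fluctuations is the theme of [14].

**Lemma 5.1.** *For each $q\ge2$ there is a constant $\kappa=\kappa(q)$ with the following property. Let the rivals in a set $U$ have independent, finitely supported states, and let all other states be fixed. Suppose every rival in $U$ has share at most $\eta\le1/2$ almost surely, and $\kappa L\sqrt\eta\le1/2$. Under Assumption 2.1, $Z=\pi(x,s)$ satisfies*
$$\|Z-EZ\|_q\le2\kappa L\sqrt\eta\;EZ.$$

*Proof.* We use two classical inequalities, valid for any filtration with conditional expectations $E_j$. Burkholder's inequality [15] for martingale differences $m_j$, and Stein's inequality [16] for arbitrary random variables $f_j$, state that
$$\Big\|\sum m_j\Big\|_q\le C_q\Big\|\big(\textstyle\sum m_j^2\big)^{1/2}\Big\|_q,\qquad \Big\|\big(\textstyle\sum (E_jf_j)^2\big)^{1/2}\Big\|_q\le C_q\Big\|\big(\textstyle\sum f_j^2\big)^{1/2}\Big\|_q.$$

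Reveal the states in $U$ one at a time. Let $Z_j$ be the profit after rival $j$ is moved to $o$. Since $E_jZ_j=E_{j-1}Z_j$,
$$E_jZ-E_{j-1}Z=E_j(Z-Z_j)-E_{j-1}(Z-Z_j).$$
The shares $\sigma_j$ of the rivals in $U$ sum to at most $1+\eta\le2$. Therefore
$$\sum_j(Z-Z_j)^2\le L^2Z^2\sum_j\sigma_j^2\le2\eta L^2Z^2.$$
With $\kappa=2\sqrt2\,C_q^2$, the two inequalities give
$$\|Z-EZ\|_q\le\kappa L\sqrt\eta\,\|Z\|_q\le\kappa L\sqrt\eta\,\big(EZ+\|Z-EZ\|_q\big).$$
Rearranging proves the claim. ∎

*Proof of Theorem 5.1.* All expectations are conditional on $(x_{it},Y_t)=(x,y)$. Write $\eta=\eta(z)$, $\pi_u=\pi_{i,t+u}$, $\hat\pi_u=\hat\pi_i(x_{i,t+u},Y_{t+u})$ and $d_u=d(a_{i,t+u})$. Lemma 3.1 gives $E\pi_0=\hat\pi_0$. All series below converge absolutely by Assumption 2.2.

*Step 1: the equilibrium value.* By Lemma 3.1, in equilibrium $\hat\pi_u$ is the conditional mean of $\pi_u$ given the record and the state history of $i$ up to $t+u$. We may therefore replace profits by forecasts in $EV_{it}$. The rest of the current block then contributes $\tilde V_i(x,y)$. Each later block contributes the expectation of a nonnegative block value. Hence
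$$EV_{it}\ge\tilde V_i(x,y)\ge0.\tag{5.2}$$

Choose $q\ge2$ with $\beta\lambda D^{1/q}<1$. Assumption 2.2 gives $EV^*_{it}\le\Lambda\hat\pi_0/(1-\beta\lambda)$. This proves (5.1) if $\eta>1/2$ or $\kappa L\sqrt\eta>1/2$, so assume that neither holds.

*Step 2: an informed deviation.* Let agent $i$ use any informed strategy from date $t$. Its payoff is
$$\sum_{u<r}\beta^u(\hat\pi_u-d_u)+\sum_{u\ge r}\beta^u(\pi_u-d_u)+\sum_{u<r}\beta^u(\pi_u-\hat\pi_u).\tag{5.3}$$
Within the block, given the full history and the action of $i$, the next pair $(x',y')$ has exactly the law used in (3.2). This holds because the roster is fixed and its other members use only their own states and the record. By (3.2), the first sum has expectation at most $\tilde V_i(x,y)$. The second has expectation at most $\Lambda(\beta\lambda)^r\hat\pi_0/(1-\beta\lambda)$.

*Step 3: the forecast error.* Fix $u<r$. Lemma 3.1 may fail after the deviation, because a deviator on the roster can steer the record using what it sees off the roster. We therefore control all of its possible paths at once.

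Generate the transitions of each rival after date $t$ from its own independent uniform random variables. Let $\mathcal T$ be generated by the variables of the rivals on the roster. There are at most $D^u$ feasible paths $\phi$ of $u$ steps from $x$. Let $Y^\phi$ and $s^\phi$ be the record and the rivals' state at $t+u$ that would result if $i$ followed $\phi$. Put
$$e^\phi=\pi(\phi_u,s^\phi)-\hat\pi_i(\phi_u,Y^\phi).$$
Whatever strategy $i$ uses, $|\pi_u-\hat\pi_u|\le\max_\phi|e^\phi|$.

For fixed $\phi$, the record $Y^\phi$ is $\mathcal T$-measurable. By Lemma 3.1 at date $t$ and recursion (3.1), the rivals off the roster are independent given $\mathcal T$, with laws $\nu_j^{Y^\phi}$. Since $\mathcal T$ is independent of the states at date $t$, it follows that
$$\hat\pi_i(\phi_u,Y^\phi)=E[\pi(\phi_u,s^\phi)\mid\mathcal T]\le\Lambda\lambda^uE[\pi_0\mid\mathcal T]=\Lambda\lambda^u\hat\pi_0.$$

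Throughout the block, rivals off the roster have level at most $z+w\tau$. At least $k-1$ rivals have level at least $z-w\tau$, and every size is at least one. So each rival off the roster has share at most $\eta$. Lemma 5.1, applied conditionally on $\mathcal T$, gives $\|e^\phi\|_q\le2\kappa L\sqrt\eta\,\Lambda\lambda^u\hat\pi_0$. Hence
$$E|\pi_u-\hat\pi_u|\le\Big(\sum_\phi E|e^\phi|^q\Big)^{1/q}\le2\kappa L\Lambda\sqrt\eta\,(\lambda D^{1/q})^u\,\hat\pi_0.$$
By the choice of $q$, the last sum in (5.3) has expectation at most $C\sqrt\eta\,\hat\pi_0$. Take the supremum over informed strategies and subtract (5.2). ∎

*Proof of Theorem 4.1.* Averaging (5.1) over $r=1,\dots,\tau$ gives
$$\Delta\le C\Big(\sup_z\sqrt{\eta(z)}+1/\tau\Big).$$
In case (i), $\eta(z)\le\gamma^{2w\tau}/(k-2)\le\gamma^{2w}\sqrt k/(k-2)$, so both terms are $O(1/\ln k)$. In case (ii), $\eta(z)\le3^\theta/(k-2)$ if $z\ge2w\tau$, and $\eta(z)\le(1+3w\tau/\psi)^\theta/(n-2)$ otherwise. ∎

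### 5.1 The Lower Bound

We now prove Theorem 4.2. In the game below, a few randomly chosen agents grow large, and each carries a random sign. The other agents gain a little at each of many dates by matching the net sign. They also gain by predicting one another, and this links their later choices to a date at which the record reveals little about the signs. They must give up one gain or the other. Using payoffs to make one action copy another is in the spirit of the gadgets of [17]. Population fluctuations are used for mean field lower bounds in [18].

Below, $c$ and $C$ are positive constants depending only on $\beta$ and $h$. Fix integers $\ell\ge1$ and $K$ with $256k\le K\le n/2$. Let $z$ be the least level with $Kh(z)\ge n/3$. Then $Kh(z)\le Cn$. Put $N=Kh(z)/h(z+\ell)$, and suppose $N\ge1$. We construct a game in which
$$\Delta\ge\frac{c}{\ell+\sqrt N}-\frac C{\sqrt n}.\tag{5.4}$$

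**The game.** Time runs in cycles of $4\ell$ dates. Each agent's label stores its role and the current phase $p\in\{0,\dots,4\ell-1\}$.

There are $K$ *producers*, whose actions have no effect. At phase zero, producer $j$ draws a fresh sign $\xi_j$, which it stores for the cycle. The sign equals $+1$ or $-1$ with probability $N/(2K)$ each, and is zero otherwise. The producer's level at phase $p$ is $z+|\xi_j|\min\{p,\ell,4\ell-p\}$.

The other $M=n-K$ agents are *traders*. They remain at level zero, choose actions $(a,b,f)\in\{-1,1\}^3$ at no cost, and store their last two actions in their labels.

Consider a date $t$ with phase $p<2\ell$. Let $\omega_p=0$ if $p<\ell$ and $\omega_p=1/(2\ell-p)$ otherwise. Put
$$g_{jt}=(1-\omega_p)a_{j,t+1}+\omega_pf_{jt}.$$
A bar denotes an average over traders, and a subscript $-i$ omits trader $i$. The profit of trader $i$ at date $t+2$ is
$$4+W_t\big[a_{it}\bar b_{-i,t}+b_{it}(\bar g_{-i,t}-\bar a_{-i,t})\big]+Z_tf_{it},\tag{5.5}$$
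where
$$W_t=\frac{M-1}{A_t},\qquad Z_t=\frac1{A_t}\sum_{\text{producers }j}\xi_j\,h(x_{j,t+2}),$$
and $A_t$ is the total size of a trader's rivals at $t+2$. All other profits equal 4. Date $t+2$ lies in the same cycle as $t$, so $W_t$ and $Z_t$ are $\mathcal F_t$-measurable.

Each profit is 4 plus a size-weighted average, over rivals, of a function of the agent's and the rival's states that is bounded in absolute value by 3. We use this form to define $\pi$ at all states. Then $1\le\pi\le7$, so Assumption 2.2 holds with $\Lambda=7$ and $\lambda=1$. Both before and after a rival with share $\sigma$ is moved to level zero, the average is within $6\sigma$ of the average over the remaining rivals. So Assumption 2.1 holds with $L=12$.

**A deviation.** Fix a monitoring rule, a profile and a date $t$ of phase $p<2\ell$. Write $E_t$ for expectation given $\mathcal F_t$ under this profile, and drop the subscript $t$ elsewhere. Let trader $i$ play the signs of
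$$E_t\bar b_{-i},\qquad E_t(\bar g_{-i}-\bar a_{-i}),\qquad Z,$$
breaking ties arbitrarily. It also draws the action it was supposed to take, and afterwards behaves as though it had taken that action.

Couple this play with the original play. Levels do not depend on actions, and the deviation leaves the trader's label after date $t+2$. So unless $i\in R_{t+1}\cup R_{t+2}$ in the original play, the record and the rivals' behavior are unchanged. In that case, the only profit of $i$ that changes is (5.5). Since profits lie in $[1,7]$,
$$7\Delta_t\ge\beta^2E\Gamma_i-C\Pr(i\in R_{t+1}\cup R_{t+2}),$$
where
$$\Gamma_i=W\Big[|E_t\bar b_{-i}|+|E_t(\bar g_{-i}-\bar a_{-i})|-a_i\bar b_{-i}-b_i(\bar g_{-i}-\bar a_{-i})\Big]+|Z|-Zf_i.$$

We average over traders. The probabilities average to at most $2k/M\le4/\sqrt n$. By symmetry of the double sums,
$$\sum_ia_i\bar b_{-i}=\sum_ib_i\bar a_{-i},\qquad\sum_ib_i\bar g_{-i}=\sum_ig_i\bar b_{-i}\le\sum_i|\bar b_{-i}|.$$
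Actions at date $t$ are independent given $\mathcal F_t$, so $E_t|\bar b_{-i}|\le|E_t\bar b_{-i}|+(M-1)^{-1/2}$. Using $W\le1$ and the triangle inequality, we obtain
$$7\Delta_t\ge\beta^2(I_p+I'_p)-C/\sqrt n,\tag{5.6}$$
where
$$I_p=E\big[W\,|E_t(\bar g-\bar a)|\big],\qquad I'_p=E\big[|Z|-Z\bar f\big].$$
Both integrands are nonnegative.

**The two terms cannot both be small.** Fix a cycle and index its dates by phase. Let $\Xi=\sum_j\xi_j$, and define
$$G=\Big\{|\Xi|\ge\sqrt N/2,\ \ \sum_j|\xi_j|\le64N\Big\},\qquad S=\operatorname{sign}(\Xi)\,\mathbf 1_G.$$
We have $E\Xi^2=N$ and $E\Xi^4\le N+3N^2\le4N^2$. The Paley–Zygmund and Markov inequalities give $\Pr(G)\ge9/64-1/64=1/8$.

On $G$ we have $A_p\le n+65Kh(z)\le Cn$, so $W_p\ge c$. For $\ell\le p<2\ell$, we also have $|Z_p|=|\Xi|\,h(z+\ell)/A_p\ge c/\sqrt N$ on $G$, and $Z_p$ has the sign of $\Xi$. Since $S$ is determined by the states at phase zero,
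$$\big|E[S(\bar g_p-\bar a_p)]\big|\le CI_p\quad(p<2\ell),\qquad\Pr(G)-E[S\bar f_p]\le C\sqrt N\,I'_p\quad(\ell\le p<2\ell).\tag{5.7}$$

The roster at phase zero is chosen independently of the new signs, so the traders see a predetermined set of at most $k$ of them. Take 256 disjoint sets of $k$ producers. As $ES=0$, the conditional expectations of $S$ given the signs in these sets are its projections onto mutually orthogonal subspaces of $L^2$. By symmetry they have equal norms, and by Bessel's inequality each norm is at most $1/16$. By symmetry and Jensen's inequality, the same bound holds for any set of at most $k$ producers. Conditioning on the play before the signs are drawn therefore gives
$$E[S\bar a_0]\le1/16.\tag{5.8}$$

Let $v_p=\prod_{p'<p}(1-\omega_{p'})\in[0,1]$. Then $v_{2\ell}=0$, and $v_p\omega_p=1/\ell$ for $\ell\le p<2\ell$. Telescoping gives
$$\sum_{p<2\ell}v_p(\bar g_p-\bar a_p)=\frac1\ell\sum_{p=\ell}^{2\ell-1}\bar f_p-\bar a_0.$$
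Multiply by $S$, take expectations, and apply (5.7) and (5.8):
$$\frac1{16}\le\Pr(G)-E[S\bar a_0]\le C\Big(1+\frac{\sqrt N}{\ell}\Big)\sum_{p<2\ell}(I_p+I'_p).$$
This holds in every cycle. Summing (5.6) over $p<2\ell$ and dividing by $4\ell$ proves (5.4).

**Choice of parameters.** For $k_0$ large and $k_0\le k\le\sqrt n$, each of the following choices satisfies the conditions on $K$, $\ell$ and $N$.

1. For $h(z)=\gamma^z$, take $K=256k$ and $\ell=\lfloor\log_\gamma K\rfloor$. Then $1\le N<\gamma$, and the first term of (5.4) is at least $c/\ln k$.
2. For $h(z)=(1+z/\psi)^\theta$, take $K=256k$ and $\ell=1$. Then $cK\le N\le K$, and the first term is at least $ck^{-1/2}$.
3. For the same $h$, take $K=\lfloor n/2\rfloor$ and $\ell=\lceil n^{1/(2+\theta)}\rceil$. Then $z=0$, $N$ has order $\ell^2$, and the first term is at least $cn^{-1/(2+\theta)}$.

In each case $C/\sqrt n$ is at most half of the first term once $k_0$ is large. For the power law, use whichever of the last two games gives the larger bound. This proves Theorem 4.2. ∎

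## 6 Application: Industry Dynamics

We apply the upper bound to the quality competition model of [1, 2], which belongs to the framework of Ericson and Pakes [19]. A firm's state is its quality $x_j\in\mathbb N$, and its size is $v_j=(1+x_j/\psi)^\theta$. There are $m$ consumers with income $I$, marginal cost is $c_0<I$, and $\alpha>0$ measures price sensitivity. At prices $p_j\in(c_0,I)$, firm $j$ serves the fraction
$$\rho_j=v_j(I-p_j)^\alpha/J,\qquad J=1+\sum_lv_l(I-p_l)^\alpha.$$
Its profit is $m\rho_j(p_j-c_0)$, evaluated at the Nash equilibrium in prices.

**Proposition 6.1.** *For all $\theta,\psi,\alpha>0$, and any investment process satisfying the conditions of Section 2, this model satisfies Assumptions 2.1 and 2.2 with constants independent of $m$ and $n$. Hence Theorem 4.1(ii) applies.*

*Proof.* The derivative of log profit in a firm's own price is $1/(p_j-c_0)-\alpha(1-\rho_j)/(I-p_j)$. It is strictly decreasing, so the first-order conditions characterize equilibrium. With $B=I-c_0$, they read
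$$I-p_j=\iota(\rho_j):=\frac{B\alpha(1-\rho_j)}{1+\alpha(1-\rho_j)}.$$
Thus $\rho_j=F(v_j/J)$, where $F$ is the inverse of the increasing bijection $\rho\mapsto\rho/\iota(\rho)^\alpha$ from $(0,1)$ to $(0,\infty)$. The number $J$ is the unique root of $1/J+\sum_jF(v_j/J)=1$. The elasticity of $F$ at $v_j/J$ is
$$\epsilon_j=\Big[1+\frac{\alpha\rho_j}{(1-\rho_j)(1+\alpha(1-\rho_j))}\Big]^{-1}\le1.$$
Treating sizes as real variables and differentiating gives
$$d\ln J=\sum_j\chi_j\,d\ln v_j,\qquad\chi_j=\frac{\rho_j\epsilon_j}{1/J+\sum_l\rho_l\epsilon_l}.$$
Since $\pi_i=mB\rho_i/(1+\alpha(1-\rho_i))$,
$$|d\ln\pi_i|\le(1+\alpha)\,|d\ln v_i-d\ln J|.\tag{6.1}$$

In $u$ periods, each $\ln v_j$ moves by at most $\theta\ln(1+wu/\psi)$. As $\sum_j\chi_j\le1$, (6.1) shows that profit grows by a factor of at most $(1+wu/\psi)^{2\theta(1+\alpha)}$. This gives Assumption 2.2 for any $\lambda\in(1,1/\beta)$.

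All firms but at most one have $\rho_l\le1/2$. For these firms, $\epsilon_l\ge1/(1+\alpha)$ and $\iota(\rho_l)\ge B\alpha/(2+\alpha)$, so $\rho_l\epsilon_l\ge c_\alpha B^\alpha v_l/J$ with $c_\alpha>0$. Every firm has $\rho_j\epsilon_j\le B^\alpha v_j/J$. For a rival $j$ of $i$, it follows that $\chi_j\le v_j/(c_\alpha H)$, where $H=H(s_{-i})$. By (6.1),
$$|\partial\ln\pi_i/\partial v_j|\le(1+\alpha)/(c_\alpha H).$$
If $j$ has share $\sigma\le1/2$, then $H$ keeps at least half its value while $v_j$ is lowered to 1. So $\ln\pi_i$ changes by at most $2(1+\alpha)\sigma/c_\alpha$. Exponentiating gives Assumption 2.1. ∎

The light-tail guarantee of [4] for quality competition requires diminishing marginal returns to quality. Proposition 6.1 holds for every $\theta$, including $\theta>1$, and it allows a single firm to serve almost the whole market.

## 7 Conclusions and Future Research

Under Assumptions 2.1 and 2.2, and with size growing at most geometrically, following a slowly growing number of leaders replaces the light-tail condition. The worst-case gain has order $1/\log k$ for geometric sizes and $k^{-1/2}+n^{-1/(2+\theta)}$ for power-law sizes, when $k\le\sqrt n$ is large.

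The result has limits. As in [1], it bounds the gain from deviating and does not bound the distance to an exact MPE. Its assumptions concern primitives, and we do not claim that they follow from those of [1]. Roster equilibria may be mixed and asymmetric, and the gain can be large just before a revision. For fixed $k$ and $\tau$, the number of ways a record can continue through a block is at most $D^{k\tau}$, whatever the value of $n$, but this does not by itself give a practical algorithm. Finally, our lower bound uses labels. Whether one-dimensional models such as logit competition admit faster rates remains open.
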